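\documentclass[fleqn,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\swapnumbers
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\HH}{\mathbb H}
\newcommand{\odd}{\mathrm{odd}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{On rate optimality for nonparametric instrumental regression without completeness or link conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
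\maketitle

\begin{abstract}
The standard minimax rates for nonparametric instrumental variables (NPIV) regression rest on link or source conditions for the conditional expectation operator. We derive the rate from the joint density of regressor and instrument instead, assuming that it is smooth and positive on a smooth, strictly convex support. In the scalar case, for an open and dense set of such densities, the minimax mean integrated squared error over a Sobolev ball of order $r\ge1$ is $n^{-\alpha+o(1)}$ with $\alpha=\min\{2r/(2r+3),(r-\kappa)_+/(r+1)\}$. The index $\kappa$ is computed from the closed axis-parallel polygons inscribed in the support, and it can be any real number. Completeness fails on a nonempty open set of densities, yet smoothness above $\kappa$ generically restores identification and polynomial rates. One estimator, which knows neither the density nor $r$, attains the exponent. With two or more regressors, no density in the class admits a polynomial rate.
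\end{abstract}

\noindent KEY WORDS: Nonparametric instrumental regression; Completeness; Link condition; Minimax rate; Circle diffeomorphism.

\section{Introduction}

The difficulty of nonparametric instrumental variables (NPIV) regression is determined by the operator $Kh=\E[h(X)\,|\,W]$, where $X$ is the endogenous regressor and $W$ the instrument. Identification is usually obtained from completeness, that is, injectivity of $K$ (Newey and Powell (2003)). Rates of convergence are obtained from source conditions (Hall and Horowitz (2005), Darolles, Fan, Florens and Renault (2011)) or from bounds on a sieve measure of ill-posedness (Blundell, Chen and Kristensen (2007)). Chen and Rei\ss\ (2011) unified these approaches through a link condition. If $K$ smooths by exactly $a$ derivatives and the structural function has $r$ derivatives, their minimax rate in dimension $d$ is $n^{-2r/(2r+2a+d)}$.

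Later work covers sup-norm loss and adaptation (Chen and Christensen (2018), Chen, Christensen and Kankanala (2025)), kernel methods (Meunier, Li, Christensen and Gretton (2024), Baquet and Van Bever (2026)) and weak instruments (Han, Lane and Sokullu (2026)). It keeps conditions of this type. So do the results that drop completeness and estimate a minimum norm solution, such as Florens, Johannes and Van Bellegem (2011) and Meunier et al.\ (2024).

These conditions are hard to check unless $K$ can be diagonalized. Chen and Rei\ss\ (2011) point out that their reverse link condition may fail, and they discuss failures of finite dimension. Three basic questions remain. Does the link condition hold for a typical joint density? If it does not, is the usual rate still correct? And what can be estimated if even completeness fails?

We answer these questions for densities that are smooth and positive on a smooth, strictly convex support. The support of $X$ given $W$ then moves with $W$. For $d=1$ the operator $K$ integrates once, which suggests the rate $n^{-2r/(2r+3)}$. We show that, for an open and dense set of such densities, the minimax risk is $n^{-\alpha(r,\kappa)+o(1)}$ with
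\begin{equation}\label{alpha}
\alpha(r,\kappa):=\min\Big\{\frac{2r}{2r+3},\ \frac{(r-\kappa)_+}{r+1}\Big\}.
\end{equation}
The index $\kappa$ depends only on the values of the density and the slopes of the boundary at finitely many points. These are the vertices of the closed polygons with horizontal and vertical sides that can be inscribed in the support. To our knowledge, the second regime in \eqref{alpha}, the smoothness threshold for identification, and the failure of completeness on an open set of smooth densities are all new.

Section 2 defines the index and relates it to the link and completeness conditions. Section 3 gives the lower bounds, and shows that no polynomial rate is possible for $d\ge2$. Section 4 constructs two minimum distance estimators that do not use the density, one of which also adapts to $r$. Section 5 proves that our assumptions hold generically and works out an example. Section 6 describes what is left open. The proofs are in the Appendix.

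Several ideas come from elsewhere. The boundary map that we use was introduced by John (1941) for the Dirichlet problem of the wave equation, and is now called the chess billiard (Nogueira and Troubetzkoy (2020)). Our hyperbolicity assumption is the Morse--Smale condition of Dyatlov, Wang and Zworski (2021), who study internal waves. Our estimate near a periodic orbit is of the Lasota--Yorke type used by them. The role of periodic orbits for weighted shift operators is classical; see Antonevich (1996). In econometrics, D'Haultf\oe uille and F\'evrier (2015) and Torgovitsky (2015) iterate maps to identify triangular models with independent instruments, and Hu, Schennach and Shiu (2017) give conditions for injectivity of operators with compactly supported kernels. Our estimators follow the multiscale residual principle of Nemirovski (1985), and their analysis uses the distinction between dense and sparse regimes of Donoho, Johnstone, Kerkyacharian and Picard (1996).

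\section{The NPIV model and basic regularity conditions}

We observe $n$ independent copies of $(Y,X,W)$, where $X$ and $W$ take values in $\R^d$ and
\begin{equation}\label{model}
Y=h(X)+U,\qquad \E[U\,|\,W]=0,\qquad \E[\exp(|U|/S)\,|\,W]\le2
\end{equation}
for a constant $S>0$. The norms of $L^2_X$ and $L^2_W$, taken with respect to the laws of $X$ and $W$, are $\norm\cdot_X$ and $\norm\cdot_W$. The marginal densities are $f_X$ and $f_W$. We write $\lesssim$ for an inequality up to a constant factor, and $\asymp$ if it holds in both directions.

\begin{assumption}[smooth design]\label{a-design}
The density of $(X,W)$ is $f\mathbf 1_\Omega$. Here $\Omega\subseteq[-1,1]^{2d}$ is open and convex, with a $C^\infty$ boundary of positive curvature, and $f$ is positive and $C^\infty$ on $[-1,1]^{2d}$. If $d=1$, both $X$ and $W$ have support $[-1,1]$.
\end{assumption}

We call $(\Omega,f)$ the \emph{design}. Let $\norm\cdot_{(r)}$ be the ordinary $L^2$-Sobolev norm of order $r$ on $[-1,1]^d$, defined by restriction from $\R^d$. For $r\ge1$ and $R>0$ put
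\[
\mathcal H(r,R):=\{h:\norm h_{(r)}\le R\},\qquad
\mathcal R_n:=\inf_{\hat h_n}\ \sup\ \E\norm{\hat h_n-h}_X^2 .
\]
The supremum is over $h\in\mathcal H(r,R)$ and over all laws of $U$ given $(X,W)$ that satisfy \eqref{model}. The design is held fixed, so lower bounds for $\mathcal R_n$ apply even to estimators that know it. Except in Subsection 3.2, we take $d=1$.

\subsection{The index of a design}

Let $\T=\R/2\pi\Z$. Each coordinate has exactly two critical points on $\partial\Omega$, and they are nondegenerate. By the Morse lemma, $\partial\Omega$ has the smooth counterclockwise parametrization
\[
\gamma(t)=(\cos t,\,w(t)),\qquad w(t)=\cos\Theta(t),\qquad t\in\T,
\]
where $\Theta$ is an orientation preserving diffeomorphism of $\T$. We give the set of designs the $C^\infty$ topology of the pairs $(\Theta,f)$. Define
\[
\sigma t:=-t,\qquad \tau t:=\Theta^{-1}(-\Theta(t)),\qquad T:=\sigma\circ\tau,\qquad F:=f\circ\gamma .
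\]
The involution $\sigma$ exchanges the ends of each vertical chord of $\Omega$, and $\tau$ exchanges the ends of each horizontal chord. So $T$ crosses $\Omega$ horizontally and then vertically. It is an orientation preserving diffeomorphism, and its periodic orbits correspond to the closed axis-parallel polygons inscribed in $\Omega$. All periodic points have the same minimal period $q$.

\begin{assumption}[hyperbolicity]\label{a-hyp}
The map $T$ has periodic points, and $(T^q)'(z)\ne1$ at every periodic point $z$.
\end{assumption}

There are then finitely many periodic points. They divide $\T$ into open arcs, which we call \emph{gaps}. One endpoint of each gap attracts under $T^q$ and the other repels.

\begin{definition}
For a periodic point $z$ let
\[
\lambda(z):=(T^q)'(z),\qquad \mu(z):=\prod_{j=0}^{q-1}\frac{F(\tau T^jz)}{F(T^jz)},\qquad
\kappa(z):=-\frac12-\frac{\log\mu(z)}{\log\lambda(z)} .
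\]
Let $\Sigma$ be the finite set of the indices $\kappa(z)$. The index of the design is
\[
\kappa:=\max\big\{\min\{\kappa(z),\kappa(z')\}:\ z,z'\text{ are the two endpoints of a gap}\big\}.
\]
\end{definition}

The number $\mu(z)$ is the alternating product of the density over the vertices of the polygon. For a rectangle it is an odds ratio.

To see where $\kappa$ comes from, try to solve $Kh=0$, starting with an oscillation of $h$ on a short interval. It must be cancelled by a second oscillation at the far ends of the horizontal chords that begin above this interval. The second must be cancelled by a third, and so on along a staircase that is infinite in both directions. Each end of the staircase winds towards a closed polygon. In one forward turn, lengths are multiplied by $\lambda(z)$ and the mass of $h$ by $1/\mu(z)$. The Sobolev norm of order $s$ is therefore multiplied by $\lambda(z)^{\kappa(z)-s}$. The pieces have to be summable at both ends, which explains the minimum, and any gap may be used, which explains the maximum.

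\subsection{Relation to link and completeness conditions}

The functions $b_k$ given by
\[
b_k(\cos t)=\sqrt{2/\pi}\,\big(f_X(\cos t)\sin t\big)^{-1/2}\sin kt,\qquad 0<t<\pi,\quad k\ge1,
\]
form an orthonormal basis of $L^2_X$. Let $Bb_k:=kb_k$, and let $H^s$ be the Hilbert scale with norms $\norm{B^sh}_X$. It agrees with the Sobolev scale on compact subsets of $(-1,1)$, and $\mathcal H(r,R)$ is bounded in $H^r$. By Lemma \ref{l-lift}, every design satisfies the link condition $\norm{Kh}_W\lesssim\norm{B^{-1}h}_X$. In particular $K$ extends to $H^{-1}$.

\begin{assumption}[identification above the index]\label{a-id}
The operator $K$ is injective on $H^s$ for every $s>\kappa$ with $s\ge-1$.
\end{assumption}

This assumption is qualitative, and it only excludes a null space of finite dimension. Theorem \ref{t-generic} shows that Assumptions \ref{a-hyp} and \ref{a-id} hold on an open and dense set of designs. The usual conditions do not have this property.

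\begin{theorem}\label{t-link}
Let Assumptions \ref{a-design} and \ref{a-hyp} hold.

(1) The reverse link condition $\norm{Kh}_W\gtrsim\norm{B^{-1}h}_X$ fails if $\kappa>-1$. It holds if $\kappa<-1$, $-1\notin\Sigma$ and Assumption \ref{a-id} is satisfied.

(2) Let $s\ge0$. The space $\{h\in H^s:Kh=0\}$ has finite dimension if $s>\kappa$, and infinite dimension if $s<\min\Sigma$.

(3) For every $s\ge0$, the designs with $s<\min\Sigma$ form an open set, which contains designs on every support that satisfies Assumption \ref{a-hyp}. In particular, completeness and bounded completeness both fail on a nonempty open set of designs.
\end{theorem}

Andrews (2017) and Chen, Chernozhukov, Lee and Newey (2014) show that completeness is generic in certain large classes of distributions and operators. By part (3), this conclusion does not carry over to the designs of Assumption \ref{a-design}. No small smooth change of the density or of its support removes the null space.

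If $\min\Sigma>0$, no reverse link condition holds in any Hilbert scale. Nor does any source condition cover $\mathcal H(r,R)$, because source conditions force $h$ to be orthogonal to the null space of $K$.

\section{The lower bound}

\subsection{A scalar regressor}

\begin{theorem}\label{t-lower}
Let Assumptions \ref{a-design} and \ref{a-hyp} hold and let $r\ge1$. Then, for every $\eps>0$,
\[
\mathcal R_n\gtrsim n^{-2r/(2r+3)}+n^{-(r-\kappa)_+/(r+1)-\eps}.
\]
\end{theorem}

The first term is the bound of Chen and Rei\ss\ (2011) for $a=d=1$. The second comes from a function that $K$ almost annihilates and that has almost $\kappa$ derivatives. We smooth it at scale $\delta$ and multiply it by about $\delta^{r-\kappa}$, so that it lies in $\mathcal H(r,R)$. Its image under $K$ then has norm of order at most $\delta^{r+1}$, which cannot be detected when $\delta^{r+1}\asymp n^{-1/2}$.

\subsection{Several regressors}

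\begin{theorem}\label{t-dim}
Let Assumption \ref{a-design} hold with $d\ge2$. Then $\mathcal R_n\gtrsim n^{-\eps}$ for every $r\ge1$ and every $\eps>0$.
\end{theorem}

Near the edge of the support of $X$, the operator $K$ damps oscillations parallel to that edge faster than any power of their frequency. The proof does not use the dimension of $W$, so additional instruments do not help.

\section{An upper bound for the NPIV model}

Let $\psi_{jk}$, $j\ge0$, $0\le k<2^j$, be the periodized Meyer wavelets on $\T$. We use the instrument functions $\zeta_{jk}$ and the sample moments
\[
\zeta_{jk}(\cos\theta):=\frac{\psi_{jk}(\theta)-\psi_{jk}(-\theta)}{\sin\theta},\qquad
\hat\eta_{jk}(g):=\frac1n\sum_{i=1}^n\big(Y_i-g(X_i)\big)\zeta_{jk}(W_i),
\]
for $j\le\bar\jmath$, where $2^{\bar\jmath}\asymp n^{1/4}$. The $\zeta_{jk}$ are polynomials.

The errors that the inversion of $K$ amplifies most are concentrated near a few unknown points. We therefore measure the moments in a norm close to the maximum norm. With $2^{j_0}\asymp n^{1/(2r+3)}$, let
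\[
Q(\eta):=\max_{j\le\bar\jmath}\ \sup_{P\ge2}\ \frac{\big(2^{-j}\sum_k|\eta_{jk}|^P\big)^{1/P}}{P\,(1+|j-j_0|)},
\qquad
\hat h_n\in\argmin_{g\in\mathcal H(r,R)}Q(\hat\eta(g)).
\]
This is a convex problem on a set that is compact in the uniform norm, and we take a measurable solution.

The second estimator uses none of $r$, $R$ and $S$. For $\rho=1+i/\log n$, with integers $0\le i\le\log^2n$, consider the sets
\begin{equation}\label{feasible}
\Big\{g:\ \norm g_{(\rho)}\le\log n,\quad \max_{j\le\bar\jmath,\,k}|\hat\eta_{jk}(g)|\le n^{-1/2}\log^2n\Big\}.
\end{equation}
Let $\tilde h_n$ be a measurable selection from the nonempty set with the largest $\rho$. If all the sets are empty, let $\tilde h_n=0$.

\begin{theorem}\label{t-upper}
Let Assumptions \ref{a-design}, \ref{a-hyp} and \ref{a-id} hold and let $r\ge1$. The following bounds are uniform over $h\in\mathcal H(r,R)$ and the errors in \eqref{model}.

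(1) If $\kappa<r/(2r+3)$, then $\E\norm{\hat h_n-h}_X^2\lesssim n^{-2r/(2r+3)}$.

(2) For every $\eps>0$,
\[
\E\norm{\hat h_n-h}_X^2+\E\norm{\tilde h_n-h}_X^2\lesssim n^{-\alpha(r,\kappa)+\eps}.
\]
Each bound also holds uniformly over a neighbourhood of the design, which may depend on $r$ and $\eps$.
\end{theorem}

Theorems \ref{t-lower} and \ref{t-upper} together give our main result.

\begin{corollary}\label{c-main}
Under Assumptions \ref{a-design}, \ref{a-hyp} and \ref{a-id}, for every $r\ge1$,
\[
\lim_{n\to\infty}\frac{-\log\mathcal R_n}{\log n}=\min\Big\{\frac{2r}{2r+3},\ \frac{(r-\kappa)_+}{r+1}\Big\}.
\]
If $\kappa<r/(2r+3)$, then $\mathcal R_n\asymp n^{-2r/(2r+3)}$.
\end{corollary}

Thus the lower bound derived from the link condition has the correct exponent if and only if $\kappa\le r/(2r+3)$. Knowledge of the operator never improves the exponent. The loss is the distance to the true structural function, even when $K$ has a null space of infinite dimension in $L^2_X$.

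\section{More on regularity conditions}

\subsection{The assumptions are generic}

\begin{theorem}\label{t-generic}
Among the designs of Assumption \ref{a-design} with $d=1$, those that satisfy Assumptions \ref{a-hyp} and \ref{a-id} contain an open and dense set. For each fixed support that satisfies Assumption \ref{a-hyp}, Assumption \ref{a-id} holds for an open and dense set of densities.
\end{theorem}

Some designs must be excluded. For the uniform law on the disc, $T$ is the rotation by $\pi$ and $K$ annihilates every odd function.

\subsection{Examples}

\begin{example}\label{e-unif}
Let $f$ be constant on a support that satisfies Assumption \ref{a-hyp}. Then $\kappa=-1/2$ and Assumption \ref{a-id} holds. The reverse link condition of Theorem \ref{t-link} fails, but $\mathcal R_n\asymp n^{-2r/(2r+3)}$.
\end{example}

\begin{example}\label{e-normal}
Let $\Omega$ be the slightly deformed disc bounded by
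\[
\gamma(t)=\big(\cos t,\ \sin(t-\delta\cos2t)\big),\qquad 0<\delta\le1/20,
\]
and let $f(x,w)=f_1(x)f_2(w)\exp(\beta xw)$ with $f_1,f_2$ smooth and positive. Then Assumption \ref{a-hyp} holds, the only closed polygon is a square, and
\[
\kappa=-\frac12+\frac{\beta}{\log\{(1+2\delta)/(1-2\delta)\}} .
\]
Assumption \ref{a-id} holds for all $\beta$ outside a discrete set.
\end{example}

When there is only one polygon, we have $\Sigma=\{\kappa\}$. Under Assumption \ref{a-id} our results then read as follows.
\begin{center}
\begin{tabular}{lccl}
\hline
Index & Reverse link & Complete & Minimax risk\\
\hline
$\kappa<-1$ & yes & yes & $\asymp n^{-2r/(2r+3)}$\\
$-1<\kappa<0$ & no & yes & $\asymp n^{-2r/(2r+3)}$\\
$0<\kappa<r/(2r+3)$ & no & no & $\asymp n^{-2r/(2r+3)}$\\
$r/(2r+3)\le\kappa<r$ & no & no & $n^{-(r-\kappa)/(r+1)+o(1)}$\\
$\kappa\ge r$ & no & no & $n^{-o(1)}$\\
\hline
\end{tabular}
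\end{center}

Example \ref{e-normal} includes the standard bivariate normal law with correlation $\rho$, truncated to $\Omega$. Here $\beta=\rho/(1-\rho^2)$. Take $\delta=1/20$ and $\rho$ outside the exceptional set. For $\rho$ near $-1/2$ we get $\kappa\approx-3.8$, and the link condition holds in both directions. For $\rho$ near $1/2$ we get $\kappa\approx2.8$, and bounded completeness fails. In the latter case there is no polynomial rate for $r=2$, and for $r=4$ the exponent is about $0.24$ instead of $8/11$. The two densities have the same support and the same smoothness.

\section{Perspectives}

For smooth designs on convex supports we have determined the minimax exponent generically when $d=1$, and always when $d\ge2$. In the scalar case, the order of smoothing of $K$ determines neither the rate nor identification. Smoothness of the structural function is an identifying restriction, and the index says how much of it is needed.

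Three problems remain open. For $\kappa\ge r/(2r+3)$ we have found the exponent but not the factor $n^{o(1)}$. We have not treated supports for which $T$ has no periodic point; they form a nowhere dense set, but need not be negligible in the sense of measure. Finally, densities that vanish at the boundary should give higher degrees of ill-posedness, and our proofs do not cover them.

\section*{Appendix: Proofs}
\setcounter{theorem}{0}\setcounter{equation}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}
\renewcommand{\theequation}{A.\arabic{equation}}

Let $\Lambda=(1-\partial_t^2)^{1/2}$. For $s\in\R$ and $2\le p<\infty$, let $\HH^s_p$ be the space of distributions on $\T$ with finite norm $\norm u_{s,p}=\norm{\Lambda^su}_{L^p}$. We omit $p$ when $p=2$, and write $\HH^s_{\odd}$ for the odd elements of $\HH^s$. Multiplication by smooth functions and composition with diffeomorphisms are bounded on these spaces. The embedding $\HH^s_p\subseteq\HH^{s-1}_p$ is compact, and $\HH^{s+1/2-1/p}\subseteq\HH^s_p$.

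For a smooth function $a$ and an orientation preserving diffeomorphism $\Phi$,
\begin{equation}\label{change}
\big\|\Lambda^s(a\,(u\circ\Phi))-a\,(\Phi')^s\,(\Lambda^su)\circ\Phi\big\|_{L^p}\lesssim\norm u_{s-1,p}.
\end{equation}
This is the change of variables formula for pseudodifferential operators, combined with their $L^p$ boundedness (Taylor (1981), Chapters II and XI). The constant is locally uniform in $(a,\Phi)$ for the $C^\infty$ topology.

\subsection*{Reduction to the boundary}

The \emph{lift} of a function $h$ on $[-1,1]$ is the odd function $u(t)=h(\cos t)\sin t$. For $k\in C^\infty([-1,1]^2)$ and odd $u\in L^2(\T)$ define
\[
A_ku(t):=\int_{\tau t}^tu(y)\,k(\cos y,w(t))\,dy,\qquad A:=A_f .
\]
The integrand is odd, so the choice of the arc from $\tau t$ to $t$ does not matter. Clearly $(A_ku)\circ\tau=-A_ku$. For any distribution $u$ on $\T$ let
\[
Lu:=T'\,\frac{F\circ\tau}{F}\,(u\circ T).
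\]
The operator $L$ is invertible on every $\HH^s_p$.

\begin{lemma}\label{l-lift}
(1) $A_k$ extends to a bounded map from the odd elements of $\HH^s_p$ to $\HH^{s+1}_p$, and
\begin{equation}\label{deriv}
(Au)'=F\,(1-L)u+w'A_{\partial_wf}u .
\end{equation}
(2) If $u$ is the lift of $h\in L^2_X$, then $(Au)\circ\Theta^{-1}$ is odd and
\begin{equation}\label{AK}
(Au)(\Theta^{-1}\theta)=f_W(\cos\theta)\,(Kh)(\cos\theta),\qquad 0<\theta<\pi .
\end{equation}
Moreover $\norm{Kh}_W\asymp\norm{Au}_0$ and $\norm{B^sh}_X\asymp\norm u_s$.

(3) For $r\ge1$ we have $\norm u_r\lesssim\norm h_{(r)}$. The converse holds for $u$ supported in a fixed compact subset of $\T\setminus\{0,\pi\}$.
\end{lemma}

\begin{proof}
(1) Extend $k$ smoothly and $2\pi$-periodically in $w$. Then $k(x,w)=\sum_\nu k_\nu(x)\exp(i\nu w)$, where $k_\nu$ decays rapidly in every $C^l$ norm. Let $V_\nu$ be the primitive with mean zero of the odd function $k_\nu(\cos t)u(t)$. Then
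\[
A_ku=\sum_\nu\exp(i\nu w)\,(V_\nu-V_\nu\circ\tau).
\]
Each term gains one derivative, and the series converges in operator norm. For smooth $u$, \eqref{deriv} follows by differentiation, because $\tau'=-T'$, $u\circ\tau=-u\circ T$ and $(\cos\tau t,w(t))=\gamma(\tau t)$. It extends by density.

(2) The substitution $x=\cos y$ gives \eqref{AK}. The function $t\mapsto\int_{w(-t)}^{w(t)}f(\cos t,v)\,dv$ is smooth and odd, equals $f_X(\cos t)$ on $(0,\pi)$, and has simple zeros at $0$ and $\pi$. Hence $\omega(t)=f_X(\cos t)/|\sin t|$ is smooth, even and positive. The same holds for $f_W$, so \eqref{AK} gives the first equivalence. The second holds because the numbers $\langle h,b_k\rangle_X$ are the normalized sine coefficients of $\omega^{1/2}u$.

(3) For integer $r$, the derivative $u^{(r)}$ is a combination of the $h^{(l)}(\cos t)$, $l\le r$, with smooth coefficients. For $l<r$ these functions are bounded by a multiple of $\norm h_{(r)}$. For $l=r$ the coefficient is $\pm\sin^{r+1}t$. This proves the bound for integer $r$, and interpolation gives it for all $r\ge1$. The converse holds because the cosine is a local diffeomorphism away from $0$ and $\pi$.
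\end{proof}

We collect some facts about the dynamics. If $Tt=t$, then $\gamma(\sigma t)=\gamma(\tau t)$ shares both coordinates with $\gamma(t)$. Then $\sigma t=\tau t=t$, and the tangent at $\gamma(t)$ is both vertical and horizontal. So $T$ has no fixed point.

The group $\mathcal D$ generated by $\sigma$ and $\tau$ consists of the maps $T^j$ and $\sigma T^j$. Each $\sigma T^j$ is conjugate in $\mathcal D$ to $\sigma$ or to $\tau$. Since $\tau T\tau=T^{-1}$, we have $\lambda(\tau z)=1/\lambda(z)$ and $\mu(\tau z)=1/\mu(z)$. Under Assumption \ref{a-hyp} it follows that $\kappa(z)$ is constant on $\mathcal D$-orbits, and that $\tau z$ is not on the $T$-orbit of $z$. In particular, the four fixed points of $\sigma$ and $\tau$ are not periodic.

Call a closed interval $I$ in a gap \emph{free} if its images under $\mathcal D$ are pairwise disjoint. The images of a compact subset of a gap accumulate only at periodic points. Hence every point of a gap has a free neighbourhood, unless it lies in the countable $\mathcal D$-orbit of those four fixed points. The closure of the union of the images of a free interval does not contain $0$ or $\pi$.

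Let $I$ be free, and let $z_\pm$ be the endpoints of its gap, with $T^{qj}I\to z_\pm$ as $j\to\pm\infty$. For $j\ge0$ put $\ell_j=\lambda(z_+)^{j/q}$ and $\kappa_j=\kappa(z_+)$. For $j<0$ use $z_-$ instead. Then $\ell_j\to0$ geometrically as $|j|\to\infty$. Define functions $\Pi_j$ on $I$, $j\in\Z$, by
\[
\Pi_0=1,\qquad \Pi_{j+1}(y)\,F(\tau T^jy)=\Pi_j(y)\,F(T^jy).
\]
For each $l\ge1$ we have, uniformly on $I$ and in $j$,
\begin{equation}\label{distort}
(T^j)'\asymp\ell_j,\qquad|\partial^lT^j|\lesssim\ell_j,\qquad
\Pi_j\asymp\ell_j^{\kappa_j+1/2},\qquad|\partial^l\Pi_j|\lesssim\Pi_j .
\end{equation}
The first two bounds hold because $T^q$ is smoothly conjugate to its linear part near $z_\pm$ (Sternberg (1957)). For the same reason $|T^jy-T^jz_\pm|\lesssim\ell_j$ for $\pm j\ge0$. Summing along the orbit, we see that $\log\Pi_j+(j/q)\log\mu(z_\pm)$ is bounded in every $C^l(I)$. This gives the last two bounds.

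\subsection*{Stability above the index}

\begin{proposition}\label{p-stab}
Let Assumptions \ref{a-design} and \ref{a-hyp} hold. Suppose that $e:=s+1/2-1/p$ satisfies $e>\kappa$, and that $e'\ge e$ is such that $[e,e']\cap\Sigma=\emptyset$. Then the following hold for odd $u\in\HH^s_p$.

(1) $\norm u_{s,p}\lesssim\norm{Au}_{s+1,p}+\norm u_{s-1,p}$.

(2) If $(1-L)u$ is of class $\HH^{e'}$ near a periodic orbit of index less than $e$, then so is $u$. If $Au=0$, then $u\in\HH^{e'}$.

(3) If $A$ is injective on $\HH^e_{\odd}$, then $\norm u_{s,p}\lesssim\norm{Au}_{s+1,p}$, uniformly over a neighbourhood of the design.
\end{proposition}

\begin{proof}
Write $v=(1-L)u$.

\emph{Step 1: an operator attached to each periodic orbit.} Let $O$ be the $T$-orbit of a periodic point $z$. Choose $\iota\in\{-1,1\}$ with $\lambda(z)^{\iota(e-\kappa(z))}<1$. The same inequality then holds for $e'$. Let $0\le\chi\le1$ be smooth, equal to one near $O$, and supported in a small neighbourhood of $O$. Put $M=\chi L^\iota$.

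The operator $M^q$ has the form $g\mapsto a\,(g\circ\Phi)$ with $\Phi=T^{\iota q}$. On $O$,
\[
a\,(\Phi')^{s-1/p}=\big(\mu(z)\lambda(z)^{e+1/2}\big)^\iota=\lambda(z)^{\iota(e-\kappa(z))}<1 .
\]
If the support of $\chi$ is small, the supremum of the left side over $\T$ is also less than one. By \eqref{change}, $M^q$ is then the sum of a strict contraction of $\HH^s_p$ and an operator that is bounded from $\HH^{s-1}_p$ to $\HH^s_p$. Since $1-M^q=(1+\dots+M^{q-1})(1-M)$, we obtain
\begin{equation}\label{local}
\norm g_{s,p}\lesssim\norm{(1-M)g}_{s,p}+\norm g_{s-1,p},\qquad g\in\HH^s_p .
\end{equation}
The same factorization shows that $1-cM$ is Fredholm for all $c\in[0,1]$. So $1-M$ has Fredholm index zero on $\HH^s_p$, and likewise on the dense subspace $\HH^{e'}$. In passing to this subspace, the kernel can only shrink and the annihilator of the range can only grow. As the Fredholm indices agree, neither changes. Therefore
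\begin{equation}\label{gain}
g\in\HH^s_p,\quad(1-M)g\in\HH^{e'}\quad\Longrightarrow\quad g\in\HH^{e'} .
\end{equation}
We apply \eqref{local} and \eqref{gain} to $g=\chi u$, using
\begin{equation}\label{comm}
(1-M)(\chi u)=\chi(1-L^\iota)u+\chi L^\iota\big((1-\chi)u\big).
\end{equation}
Here $(1-L^\iota)u$ equals $v$ or $-L^{-1}v$.

Call a smooth function $\chi$ \emph{controlled} if $\norm{\chi u}_{s,p}\lesssim\norm v_{s,p}+\norm u_{s-1,p}$, and if $v\in\HH^{e'}$ implies $\chi u\in\HH^{e'}$. Sums and smooth multiples of controlled functions are controlled.

\emph{Step 2: orbits of index less than $e$.} Here $\lambda(z)^\iota<1$, so $O$ attracts under $T^\iota$. We can choose $\chi$, with arbitrarily small support, equal to one near $T^\iota(\supp\chi)$. The last term of \eqref{comm} then vanishes. So $\chi$ is controlled, and the first claim of (2) follows.

\emph{Step 3: the gaps.} Since $e>\kappa$, every gap has an endpoint of index less than $e$. Hence every nonperiodic point has a neighbourhood that some $T^j$, $j\in\Z$, maps into the set where a cutoff from Step 2 equals one. The difference $u-L^ju$ is a finite sum of terms $\pm L^iv$. By a partition of unity, every smooth function supported away from the periodic points is controlled.

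\emph{Step 4: orbits of index greater than $e$.} The last term of \eqref{comm} involves $u$ only away from the periodic points. By Steps 1 and 3, $\chi$ is controlled.

\emph{Step 5: conclusion.} By Steps 2 to 4, the constant function $1$ is controlled. Together with \eqref{deriv}, this proves (1). If $Au=0$, then \eqref{deriv} gives $v\in\HH^{s+1}_p\subseteq\HH^{e+1/2}$. So $u\in\HH^{\min\{e',e+1/2\}}$. Repeating this argument with $p=2$ proves (2).

Hyperbolic periodic points and their indices vary continuously with the design, and no new ones appear nearby. So the same cutoffs and the same powers of $T$ work for all nearby designs, and (1) is locally uniform. Suppose that (3) fails. Then there are designs converging to the given one, with operators $A^{(i)}$, and odd $u_i$ with $\norm{u_i}_{s,p}=1$ and $\norm{A^{(i)}u_i}_{s+1,p}\to0$. A subsequence of $(u_i)$ converges weakly in $\HH^s_p$, and strongly in $\HH^{s-1}_p$, to some $u$. By (1), $u\ne0$. As maps from $\HH^{s-1}_p$ to $\HH^s_p$, the $A^{(i)}$ are uniformly bounded and converge to $A$ on smooth functions. Hence $Au=0$. By (2), $u\in\HH^e_{\odd}$, which contradicts injectivity.
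\end{proof}

\subsection*{Instability below the index}

In the next two lemmas, Assumptions \ref{a-design} and \ref{a-hyp} hold, and $I$ is a free interval in a gap that attains the maximum defining $\kappa$. Thus $\kappa_j\ge\kappa$ for all $j$.

\begin{lemma}\label{l-fail}
If $s<\kappa$, the inequality $\norm u_s\lesssim\norm{Au}_{s+1}+\norm u_{s-1}$ does not hold on $\HH^s_{\odd}$.
\end{lemma}

\begin{proof}
Suppose that it holds, and let $\varrho=(T')^{s+1}(F\circ\tau)/F$. By \eqref{deriv} and \eqref{change}, applied to $u=\Lambda^{-s}v$,
\[
\norm v_0\lesssim\norm{v-\varrho\,(v\circ T)}_0+\norm v_{-1}\qquad\text{for odd }v\in L^2(\T).
\]
So the odd solutions of $v=\varrho\,(v\circ T)$ in $L^2(\T)$ form a space of finite dimension.

Now take any $v_0\in L^2(I)$ and set $v(T^jy)=v_0(y)\Pi_j(y)\{(T^j)'(y)\}^{-s-1}$ for $y\in I$. Extend $v$ oddly to the intervals $\sigma T^jI$, and by zero elsewhere. By \eqref{distort}, its $L^2$ norm on $T^jI$ is $O(\ell_j^{\kappa_j-s})$, so $v\in L^2(\T)$. The equation holds on each $T^jI$ by construction. For odd $v$ it reads $v=-\varrho\,(v\circ\tau)$. Since $\varrho\circ\tau=1/\varrho$, it also holds on $\tau T^jI=\sigma T^{j+1}I$. Elsewhere both sides vanish. As $v_0$ was arbitrary, we have a contradiction.
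\end{proof}

\begin{lemma}\label{l-quasi}
Let $0<s<\kappa$ and let $N\ge1$ be an integer. For all large $m$ there are real odd functions $u_m$, supported in a fixed compact subset of $\T\setminus\{0,\pi\}$, such that
\[
\norm{u_m}_0\gtrsim1,\qquad\norm{u_m}_s\lesssim m^s,\qquad\norm{Au_m}_0\lesssim m^{-N}.
\]
\end{lemma}

\begin{proof}
Write $I=[y_0,y_1]$. For $y,z\in I$ let
\[
k_j^-(y,z)=f(\cos T^jy,\,w(T^jz)),\qquad k_j^+(y,z)=f(\cos T^{j+1}y,\,w(T^jz)).
\]
These kernels are bounded in every $C^l$, uniformly in $j$. On the diagonal they equal $F(T^jz)$ and $F(\tau T^jz)$, respectively.

Fix a real smooth function $a_{0,0}\neq0$ supported in the interior of $I$, and set $a_{0,\nu}=0$ for $1\le\nu<N$. We determine $a_{j,\nu}$, for $j\in\Z$ and $0\le\nu<N$, from the equations
\begin{equation}\label{transport}
\sum_{l=0}^\nu(-\partial_y)^l\big[a_{j,\nu-l}(y)k_j^-(y,z)-a_{j+1,\nu-l}(y)k_j^+(y,z)\big]\Big|_{y=z}=0 .
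\end{equation}
Write $a_{j,\nu}=\Pi_j\tilde a_{j,\nu}$. The term with $l=0$ is $(F\circ T^j)\,\Pi_j\,(\tilde a_{j,\nu}-\tilde a_{j+1,\nu})$. So \eqref{transport} expresses $\tilde a_{j+1,\nu}-\tilde a_{j,\nu}$ linearly in the derivatives of $\tilde a_{j,\nu'}$ and $\tilde a_{j+1,\nu'}$ with $\nu'<\nu$. By \eqref{distort}, the coefficients are bounded in every $C^l$, uniformly in $j$. Induction on $\nu$ gives solutions supported in $\supp a_{0,0}$, with
\begin{equation}\label{ampl}
\norm{a_{j,\nu}}_{C^l}\lesssim(1+|j|)^\nu\,\ell_j^{\kappa_j+1/2}\qquad\text{for every }l .
\end{equation}

Let $v_j(y)=\exp(imy)\sum_{\nu<N}(im)^{-\nu}a_{j,\nu}(y)$. Define $u$ on $T^jI$ by $u(T^jy)(T^j)'(y)=v_j(y)$. Extend it oddly, and by zero elsewhere. By \eqref{distort} and \eqref{ampl}, the piece of $u$ on $T^jI$ has $\HH^l$ norm of order at most $m^l(1+|j|)^N\ell_j^{\kappa_j-l}$, for each integer $l\ge0$. By interpolation this also holds for $l=s$. Summing over $j$ gives $\norm u_s\lesssim m^s$.

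To bound $Au$, let $\Psi(t,w)=\int_0^tu(y)f(\cos y,w)\,dy$. This function is periodic and even in $t$, so
\[
Au(t)=\Psi(t,w(t))-\Psi(Tt,w(t)).
\]
A complete interval $T^jI$ or $\sigma T^jI$ contributes $\pm\int_Iv_j(y)f(\cos T^jy,w)\,dy$ to $\Psi$. Integrating by parts $N$ times and using \eqref{ampl}, we find that the absolute values of all these contributions add up to $O(m^{-N})$, uniformly in $w$. Hence $Au=O(m^{-N})$ outside the images of $I$. For $z\in I$ we get
\[
Au(T^jz)=\int_{y_0}^z\big[v_j(y)k_j^-(y,z)-v_{j+1}(y)k_j^+(y,z)\big]\,dy+O(m^{-N}).
\]
Integrate by parts $N$ times again. There are no boundary terms at $y_0$. For $\nu<N$, the coefficient of $\exp(imz)(im)^{-\nu-1}$ is the left side of \eqref{transport}, which vanishes. The other terms are $O(m^{-N})$, uniformly in $j$. The same bound holds on $\sigma T^{j+1}I=\tau T^jI$, because $(Au)\circ\tau=-Au$.

Finally, let $u_m$ be the real part of $u$. On $I$ it equals $a_{0,0}(y)\cos my$, so $\norm{u_m}_0\gtrsim1$.
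\end{proof}

\subsection*{Proofs for Sections 2 and 3}

\begin{proof}[Proof of Theorem \ref{t-link}]
By Lemma \ref{l-lift}, we may replace $K$ on $H^s$ by $A$ on $\HH^s_{\odd}$. Part (1) follows from Lemma \ref{l-fail} and Proposition \ref{p-stab}(3), with $s=-1$ and $p=2$.

(2) If $s>\kappa$, apply Proposition \ref{p-stab}(1) with $p=2$ at an order in $(\kappa,s]\setminus\Sigma$. It shows that the unit ball of the null space is compact, so the dimension is finite.

Now let $s<\min\Sigma$. Put $\bar Au=(Au)\circ\Theta^{-1}$, and let $\bar A^\dagger$ be the same operator for the design in which $X$ and $W$ are exchanged. If $u$ and $\tilde u$ are the lifts of $h$ and $\tilde h$, then \eqref{AK} gives
\[
\int_\T\tilde u\,\bar Au=2\,\E[h(X)\tilde h(W)]=\int_\T u\,\bar A^\dagger\tilde u .
\]
So $\bar A:\HH^s_{\odd}\to\HH^{s+1}_{\odd}$ is the transpose of $\bar A^\dagger:\HH^{-1-s}_{\odd}\to\HH^{-s}_{\odd}$.

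Exchanging $X$ and $W$ exchanges the two involutions, and so inverts $T$ and $\lambda(z)$. It leaves $\mu(z)$ unchanged, because $\sigma$ and $\tau$ map a periodic orbit onto the same set. The new indices are therefore $-1-\kappa(z)$, and all of them are less than $-1-s$. By Proposition \ref{p-stab}(1), $\bar A^\dagger$ has closed range, and hence so does $\bar A$. If the null space of $\bar A$ had finite dimension, the inequality in Lemma \ref{l-fail} would hold. This is impossible, since $s<\kappa$.

(3) The indices are continuous in the design. For a fixed support, the values of $F$ at the periodic points can be prescribed freely up to a common factor. Since $\tau z$ is not on the $T$-orbit of $z$, the indices of the different $\mathcal D$-orbits can be given any real values. Finally, if $s>3/2$, the lift of $h\in H^s$ is $C^1$ and vanishes at $0$ and $\pi$, so $h$ is bounded.
\end{proof}

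For the lower bounds we use the Gaussian submodel of Chen and Rei\ss\ (2011). Let $V\sim N(0,S^2/16)$ be independent of $(X,W)$, and let $U=V+(Kh)(W)-h(X)$. Then \eqref{model} holds whenever $\sup|h|\le S/8$, and $Y=(Kh)(W)+V$. The Kullback--Leibler divergence between the laws of the sample under $h$ and $h'$ is
\begin{equation}\label{KL}
8S^{-2}\,n\,\norm{K(h-h')}_W^2 .
\end{equation}
We use two standard bounds (Tsybakov (2009), Theorems 2.2 and 2.12). If \eqref{KL} stays bounded for two admissible functions, then $\mathcal R_n\gtrsim\norm{h-h'}_X^2$. If all sums $\sum_k\pm h_k$ are admissible, the $h_k$ have disjoint supports, and $n\norm{Kh_k}_W^2$ stays bounded, then $\mathcal R_n\gtrsim\sum_k\norm{h_k}_X^2$. Below, $c>0$ is a small constant.

\begin{proof}[Proof of Theorem \ref{t-lower}]
Let $\psi\ne0$ be smooth and supported in $(0,1)$. Take $m\asymp n^{1/(2r+3)}$ and $h_k(x)=cm^{-r}\psi'(mx-k)$ for $0\le k\le m/2-1$. All sums $\sum_k\pm h_k$ are admissible. The lift of $h_k$ is the derivative of $-cm^{-r-1}\psi(m\cos t-k)$. By Lemma \ref{l-lift}, $\norm{Kh_k}_W^2\lesssim m^{-2r-3}\asymp1/n$. Hence $\mathcal R_n\gtrsim m^{-2r}$. This is the first term, and it dominates the second when $\kappa\le0$.

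Let $\kappa>0$. Fix $0<s<\min\{\kappa,r\}$ and $0<\vartheta<1$. Put $\delta=n^{-1/(2r+2)}$ and $m=\delta^{-\vartheta}$, and take $u_m$ from Lemma \ref{l-quasi} with $N\ge(s+1)/\vartheta$. Let $u$ be its convolution, at bandwidth $\delta$, with an even, smooth, compactly supported kernel of order greater than $s+1$. Then $u$ is odd, and its support stays away from $0$ and $\pi$. Comparing Fourier coefficients gives
\[
\norm u_r\lesssim\delta^{s-r}m^s,\qquad\norm{u-u_m}_0\lesssim(\delta m)^s\to0,\qquad\norm{u-u_m}_{-1}\lesssim\delta^{s+1}m^s .
\]
Let $h$ be the function with lift $c\,\delta^{r-s}m^{-s}u$. By Lemma \ref{l-lift}, $h$ is admissible, and
\begin{align*}
\norm{Kh}_W&\lesssim\delta^{r-s}m^{-s}\big(m^{-N}+\delta^{s+1}m^s\big)\lesssim\delta^{r+1}=n^{-1/2},\\
\norm h_X^2&\gtrsim\delta^{2(r-s)}m^{-2s}=n^{-(r-s+\vartheta s)/(r+1)} .
\end{align*}
Compare $h$ with the zero function, and take $s$ close to $\min\{\kappa,r\}$ and $\vartheta$ close to zero.
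\end{proof}

\begin{proof}[Proof of Theorem \ref{t-dim}]
Write $x=(x_1,x')$. The coordinate $x_1$ attains its maximum over $\overline\Omega$ at a single point $(x^0,w^0)$. In a box around this point, $\Omega$ is given by $x_1<b(x',w)$ with $b$ smooth. For small $\delta>0$, the box contains $\overline\Omega\cap\{x_1\ge x_1^0-\delta\}$.

Let $\chi\neq0$ be smooth and compactly supported in the part of the projection of $\Omega$ where $x_1>x_1^0-\delta$. Put $g_m(x)=\chi(x)\cos mx_2$. Then $f_WKg_m$ vanishes for $w$ outside the box. For the other $w$,
\[
f_W(w)(Kg_m)(w)=\int\cos(mx_2)\Big(\int_{x_1<b(x',w)}\chi(x)f(x,w)\,dx_1\Big)dx' .
\]
The inner integral is smooth and compactly supported in $x'$, with derivatives bounded uniformly in $w$. So the right side is $O(m^{-N})$ for every $N$. Since $|Kg_m|\le\sup|\chi|$, it follows that $\norm{Kg_m}_W^2\lesssim m^{-N}$. Also $\norm{g_m}_X\gtrsim1$. Comparing $cm^{-r}g_m$ with zero, for $m=n^{1/N}$, gives $\mathcal R_n\gtrsim n^{-2r/N}$.
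\end{proof}

\subsection*{Proofs for Section 4}

Let $\eta_{jk}(g)=\E[g(X)\zeta_{jk}(W)]$.

\begin{lemma}\label{l-mod}
Let the assumptions of Theorem \ref{t-upper} hold, with $r>\kappa$. For every $\eps>0$, uniformly in $g$, in $n$ and over a neighbourhood of the design,
\[
\norm g_X^2\lesssim n^{-\alpha(r,\kappa)+\eps}\big(\norm g_{(r)}^2+n\,Q(\eta(g))^2\big).
\]
If $\kappa<r/(2r+3)$, this also holds with $\eps=0$.
\end{lemma}

\begin{proof}
By homogeneity we may assume that the bracket equals one. Let $u$ be the lift of $g$ and let $G=(Au)\circ\Theta^{-1}$. By \eqref{AK}, the $\eta_{jk}(g)$ are the wavelet coefficients of $G$, which has mean zero. Write $|\eta_j|_p$ for the $\ell^p$ norm of the coefficients at level $j$. We use the standard inequalities (Meyer (1992))
\[
|\eta_j|_2\lesssim2^{-js}\norm G_s,\qquad\norm G_{s,p}\lesssim\sum_j2^{j(s+1/2-1/p)}|\eta_j|_p .
\]
By Lemma \ref{l-lift}, $\norm G_{r+1}\lesssim1$. Hence, for all $j\ge0$ and each fixed $P\ge2$,
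\begin{equation}\label{coef}
|\eta_j|_2\lesssim2^{-j(r+1)},\qquad|\eta_j|_P\lesssim n^{-1/2}(1+|j-j_0|)\,2^{j/P}.
\end{equation}
For $j\le\bar\jmath$ the second bound comes from $Q$. For $j>\bar\jmath$ it follows from the first, because $r\ge1$.

Let $e>\max\{\kappa,0\}$ with $e\notin\Sigma$, and let $2\le p<\infty$ satisfy $1/p\ge1/2-e$. Then $s=e-1/2+1/p\ge0$, and Proposition \ref{p-stab}(3) gives
\begin{equation}\label{sum}
\norm g_X\lesssim\norm u_{s,p}\lesssim\norm G_{s+1,p}\lesssim\sum_jD_j,\qquad D_j:=2^{j(e+1)}|\eta_j|_p .
\end{equation}

\emph{Case $\kappa<r/(2r+3)$.} Choose $e<r/(2r+3)$ and $1/p=1/2-e$. Then $D_j=2^{3j/2}2^{-j/p}|\eta_j|_p$. By \eqref{coef} with $P=p$,
\[
\sum_{j\le j_0}D_j\lesssim n^{-1/2}2^{3j_0/2}\asymp n^{-r/(2r+3)} .
\]
For $j>j_0$, write $1/p=\vartheta/2+(1-\vartheta)/P$ with $P>p$. We have $2^{-j/2}|\eta_j|_2\lesssim n^{-1/2}2^{-(j-j_0)(r+3/2)}$, so H\"older's inequality gives
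\[
D_j\lesssim n^{-1/2}2^{3j_0/2}(1+j-j_0)\,2^{(j-j_0)\{3/2-\vartheta(r+3/2)\}} .
\]
As $P\to\infty$, $\vartheta$ tends to $1-2e>3/(2r+3)$. For large $P$ the last exponent is negative, and the sum over $j>j_0$ is also $O(n^{-r/(2r+3)})$.

\emph{Case $r/(2r+3)\le\kappa<r$.} Choose $e\in(\kappa,r)\setminus\Sigma$. Since $e>r/(2r+3)$, there is a $p$ with
\[
(1/2-e)_+<1/p<(e+1)/(2r+2).
\]
Let $2^{j_1}\asymp n^{1/(2r+2)}$. Because $|\eta_j|_p\le|\eta_j|_2$, we have $\sum_{j>j_1}D_j\lesssim2^{-j_1(r-e)}$. For $j\le j_1$, \eqref{coef} with large $P$ gives $|\eta_j|_\infty\lesssim n^{-1/2+\eps/4}$, and also $|\eta_j|_2\lesssim n^{-1/2}2^{(j_1-j)(r+1)}$. From $|\eta_j|_p\le|\eta_j|_2^{2/p}|\eta_j|_\infty^{1-2/p}$ we get
\[
D_j\lesssim n^{\eps/4}\,2^{-j_1(r-e)}\,2^{-(j_1-j)\{e+1-(2r+2)/p\}} .
\]
The expression in braces is positive. So \eqref{sum} gives $\norm g_X^2\lesssim n^{-(r-e)/(r+1)+\eps/2}$, and it remains to take $e$ close to $\kappa$.
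\end{proof}

\begin{proof}[Proof of Theorem \ref{t-upper}]
If $r\le\kappa$ the claim is trivial, since both losses are $O(\log^2n)$. Let $r>\kappa$. Write $\E_n$ for the sample mean and put
\[
Z_{jk}=\big|\E_n[U\zeta_{jk}(W)]\big|+\sup_{\norm g_{(1)}\le1}\big|(\E_n-\E)[g(X)\zeta_{jk}(W)]\big| .
\]
For every $g$,
\begin{equation}\label{resid}
|\hat\eta_{jk}(g)-\eta_{jk}(h-g)|\le\big(1+\norm{h-g}_{(1)}\big)Z_{jk}.
\end{equation}
Since $f_W(\cos\theta)\asymp\sin\theta$, we have $\E[\zeta_{jk}(W)^2]\lesssim1$. For $j\le\bar\jmath$ we also have $\sup|\zeta_{jk}|\lesssim\sup|\psi_{jk}'|\lesssim2^{3j/2}\lesssim n^{3/8}$. Point evaluations are uniformly bounded functionals for the Hilbert norm $\norm\cdot_{(1)}$. Hence each of the two terms of $Z_{jk}$ is the norm of a mean of i.i.d.\ centred Hilbert space vectors $\xi_i$ with
\[
\E\norm{\xi_i}^l\le\tfrac12\,l!\,v^2b^{l-2}\quad(l\ge2),\qquad v\lesssim1,\quad b\lesssim n^{3/8}.
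\]
Under this condition, $\Pr(\norm{\E_n\xi}\ge x)\le2\exp\{-nx^2/(2v^2+2bx)\}$ (Pinelis and Sakhanenko (1986)). Thus, for a constant $C$,
\begin{equation}\label{orlicz}
\E\exp(\sqrt n\,Z_{jk}/C)\le2,\qquad j\le\bar\jmath .
\end{equation}
Let $E_j=2^{-j}\sum_k\exp(\sqrt nZ_{jk}/C)\ge1$. Since $x^P\le P^P\exp(x)$ for $x\ge0$, we have $(2^{-j}\sum_kZ_{jk}^P)^{1/P}\le CPn^{-1/2}E_j^{1/2}$ for all $P\ge2$. Therefore
\[
n\,\E[Q(Z)^2]\le C^2\sum_{j\le\bar\jmath}(1+|j-j_0|)^{-2}\,\E[E_j]\lesssim1 .
\]
The function $Q$ is a norm, and it is monotone in the absolute values of the coordinates. From $Q(\hat\eta(\hat h_n))\le Q(\hat\eta(h))$ and \eqref{resid} we obtain $Q(\eta(h-\hat h_n))\le(2+2R)Q(Z)$. Lemma \ref{l-mod}, applied to $h-\hat h_n$, proves both claims about $\hat h_n$.

We turn to $\tilde h_n$. By \eqref{orlicz}, the event $\{\max_{j\le\bar\jmath,k}Z_{jk}\le n^{-1/2}\log^2n\}$ has probability $1-O(n^{-2})$. Its complement contributes $O(n^{-2}\log^2n)$ to the risk. On the event, for large $n$, $h$ belongs to the set \eqref{feasible} for every grid point $\rho\le r$. Fix $r'\in[1,r)$, or $r'=1$ if $r=1$. For large $n$ it follows that $\norm{h-\tilde h_n}_{(r')}\le2\log n$. By \eqref{resid},
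\[
\max_{j\le\bar\jmath,\,k}|\eta_{jk}(h-\tilde h_n)|\lesssim n^{-1/2}\log^3n .
\]
The norm $Q$ is bounded by the maximum norm, whatever the value of $j_0$. Apply Lemma \ref{l-mod} with $r'$ in place of $r$, and take $r'$ close to $r$.

All constants above are locally uniform in the design.
\end{proof}

\subsection*{Proofs for Section 5}

\begin{proof}[Proof of Theorem \ref{t-generic}]
We may ignore the normalization of $f$, which only multiplies $A$ by a constant. Small changes of $\Theta$ preserve positive curvature.

\emph{Step 1: Assumption \ref{a-hyp} is open and dense.} Openness follows from the implicit function theorem. For density we use a monotone family and Sard's theorem, as in Lemma 2.7 of Dyatlov, Wang and Zworski (2021). Replacing $\Theta$ by $\Theta+c$ replaces $T$ by
\[
T_c(t)=-\Theta^{-1}(-\Theta(t)-2c).
\]
Regard these as maps of $\R$. Then $\partial_cT_c>0$. The rotation number of such a family is continuous in $c$, and strictly increasing wherever it is irrational (Katok and Hasselblatt (1995), Section 11.1). After a small change we may therefore assume that it is a reduced fraction $l/q$ at $c=0$.

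The equation $T_c^q(t)=t+2\pi l$ has a unique solution $c=c(t)$. This function is smooth and periodic, and it takes the value $0$. Moreover, $c'(t)=0$ exactly when $(T^q_{c(t)})'(t)=1$. If $c(\cdot)$ is not constant, its range contains regular values arbitrarily close to $0$, and for these $T_c$ satisfies Assumption \ref{a-hyp}.

If $c(\cdot)$ is constant, then $T^q$ is the identity of $\T$ and $\mathcal D$ is finite. Choose a short interval $I$ whose images under $\mathcal D$ are disjoint and do not cover $\T$. Replace $\Theta$ by $\Theta\circ\Phi$, where $\Phi$ is a diffeomorphism close to but different from the identity, and equal to it outside $I$. Then $\tau$ becomes $\Phi^{-1}\tau\Phi$. The new $T^q$ equals $\Phi$ on $I$, and equals the identity outside the images of $I$. This reduces the problem to the previous case.

\emph{Step 2: reduction to one space.} From now on we change only $f$. As in the proof of Theorem \ref{t-link}(3), a small change makes the indices of the different $\mathcal D$-orbits distinct from each other and from $-1$. This condition is open. If $\kappa<-1$, let $e=-1$. Otherwise choose $e>\kappa$ with $(\kappa,e]\cap\Sigma=\emptyset$. The same $e$ has these properties for nearby designs.

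By Proposition \ref{p-stab}(2), Assumption \ref{a-id} is equivalent to injectivity of $A$ on $\HH^e_{\odd}$. By part (3) of that proposition, injectivity is an open condition. By part (1), the null space $\mathcal N$ of $A$ in $\HH^e_{\odd}$ has finite dimension, and the range of $A$ is closed in $\HH^{e+1}$. Suppose that $\mathcal N\ne\{0\}$. It suffices to lower $\dim\mathcal N$ by an arbitrarily small change of $f$ supported inside $\Omega$, since such a change does not affect the indices.

Let $\mathcal G$ be the union of the gaps whose two endpoints both have index less than $e$. This set is invariant under $\mathcal D$. The map $\sigma$ exchanges the endpoints of the gap containing $0$. They therefore have the same index, which is at most $\kappa$. So $0\in\mathcal G$, and likewise $\pi\in\mathcal G$.

\emph{Step 3: every $x_0\in(-1,1)$ lies strictly between $\cos t$ and $\cos\tau t$ for some $t\in\mathcal G$.} Suppose not. Choose $t_1,t_2\in\mathcal G$ with $\cos t_1>x_0>\cos t_2$, such that their $T$-orbits avoid the two points where $\cos t=x_0$. Since $\cos Tt=\cos\tau t$, the orbit of $t_1$ stays in the arc $\{\cos t>x_0\}$, and the orbit of $t_2$ stays in the arc $\{\cos t<x_0\}$. The second arc lies in one component of the complement of the closure of the orbit of $t_1$. The map $T$ permutes these components, and this one contains both $t_2$ and $Tt_2$. So $T$ preserves it and fixes its endpoints. But $T$ has no fixed point.

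\emph{Step 4: functions outside the range.} Let $I\subseteq\mathcal G$ be free. We claim that some smooth $G$ with $G\circ\tau=-G$, supported in the interior of $I\cup\tau I$, is not in $A(\HH^e_{\odd})$. Otherwise, since the range is closed, it contains every $G\in\HH^{e+1}$ with this symmetry and support. Fix $e'\in(e,e+1]$ with $[e,e']\cap\Sigma=\emptyset$. Take such a $G=Au$ that is not in $\HH^{e'+1}$.

By \eqref{deriv}, $v=(1-L)u$ is locally of class $\HH^{e'}$ outside $\supp G$. By Proposition \ref{p-stab}(2), $u$ is of class $\HH^{e'}$ near the orbits of both endpoints of the gap containing $I$. For large $j$, use the identities
\[
u=L^ju+\sum_{i=0}^{j-1}L^iv\quad\text{on }TI,\qquad u=L^{-j}u-\sum_{i=1}^jL^{-i}v\quad\text{on }I .
\]
They involve $v$ only on the intervals $T^iI$ with $i\ne0$, which do not meet $\supp G$. So $u$ is locally of class $\HH^{e'}$ in the interiors of $I$ and $TI$. The same is then true of $v$ in the interior of $I$. By \eqref{deriv} and symmetry, $G\in\HH^{e'+1}$, a contradiction.

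\emph{Step 5: lowering the dimension.} Let $0\ne u\in\mathcal N$. The only elements of $\HH^{-1}$ supported in $\{0,\pi\}$ are combinations of point masses, and these are even. So the support of $u$ contains $\arccos x_0$ for some $x_0\in(-1,1)$. By Step 3, there are a free interval $I\subseteq\mathcal G$ and a neighbourhood of $x_0$ that lies strictly between $\cos t$ and $\cos\tau t$ for all $t\in I$. Choose a smooth $k_1$ supported in this neighbourhood with $\int_0^\pi u(y)k_1(\cos y)\,dy=1$.

Let $k_2$ be smooth and supported in the interior of $w(I)$. Then $k(x,w)=k_1(x)k_2(w)$ is supported in $\Omega$. The function $A_ku$ equals $\pm k_2\circ w$, with opposite signs on $I$ and $\tau I$. By Step 4 we can choose $k_2$ so that $A_ku$ is not in the range of $A$.

The map $(g,b)\mapsto Ag+bA_ku$ is then bounded below on $\mathcal N^\perp\times\R$. For small $c\neq0$, so is the map $(g,b)\mapsto(A+cA_k)g+bA_ku$. Since $(A+cA_k)u=cA_ku$, the operator $A_{f+ck}=A+cA_k$ is injective on $\mathcal N^\perp\oplus\R u$. Its null space therefore has dimension at most $\dim\mathcal N-1$.
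\end{proof}

\begin{proof}[Proof of the claims in Example \ref{e-unif}]
Here $\mu(z)=1$, so $\kappa=-1/2$. Let $s>-1/2$, and let $u\in\HH^s_{\odd}$ satisfy $Au=0$. A primitive $V$ of $u$ is continuous and even, and $Au$ is a nonzero multiple of $V-V\circ\tau$. Hence $V\circ T=V$. On each gap, $V$ must then equal its value at the attracting endpoint. By continuity $V$ is constant, so $u=0$.
\end{proof}

\begin{proof}[Proof of the claims in Example \ref{e-normal}]
Let $\varphi(t)=t-\delta\cos2t$, so that $\Theta=\varphi-\pi/2$. The curvature of $\gamma$ has the sign of
\[
\varphi'\cos(t-\varphi)+\varphi'(\varphi'-1)\sin t\sin\varphi-\varphi''\sin t\cos\varphi ,
\]
which exceeds $1/2$ for $\delta\le1/20$. We have $Tt=T_0t-\pi$, where $T_0$ is defined by
\[
T_0t+\delta\cos(2T_0t)=t-\delta\cos2t .
\]
The map $T_0$ commutes with the shift by $\pi$, and its fixed points are the four zeros of $\cos2t$. These are therefore the periodic points of $T$. They have period $2$ and correspond to the square with vertices $(\pm2^{-1/2},\pm2^{-1/2})$. At $z=\pi/4$ we find $\lambda(z)=\{(1+2\delta)/(1-2\delta)\}^2$ and $\mu(z)=\exp(-2\beta)$. This gives the formula for $\kappa$.

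The factors $f_1$ and $f_2$ act as invertible multipliers, so for injectivity we may take $f=\exp(\beta xw)$. Let $\beta$ range over a bounded open interval containing $0$, and fix $s$ larger than all the corresponding indices. By Proposition \ref{p-stab}(1), $A:\HH^s_{\odd}\to\HH^{s+1}$ has closed range and a null space of finite dimension. So $A^*A$ is a real analytic family of Fredholm operators in $\beta$. It is invertible at $\beta=0$ by Example \ref{e-unif}. By the analytic Fredholm theorem, it is invertible outside a discrete set. By Proposition \ref{p-stab}(2), the null space of $A$ is the same at every order above $\kappa$. This proves Assumption \ref{a-id} outside that set.
\end{proof}

\end{document}
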